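\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{\bf Adjusted Jackknife Empirical Likelihood\\ with Accuracy of Any Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent Abstract: The adjusted jackknife empirical likelihood (AJEL) ratio of a U-statistic is known to have a chi-square limit. We find the $n^{-1}$ term of its distribution for one or several samples and kernels of any degree, assuming finite moments and Cram\'er's condition on one first projection. In general this term is removed neither by a Bartlett factor nor by a constant level of adjustment. We give a data-driven level that removes it. For a class of locally Lipschitz kernels, and for all two-sample kernels of degree $(1,1)$ and infinite rank, the error is then $O(n^{-2})$, and further corrections make it $O(n^{-k})$ for any $k$. The second class contains the Mann--Whitney statistic, although its own distribution has atoms of order $n^{-3/2}$.

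\section{Introduction}
Empirical likelihood (Owen, 1988) is hard to compute when its constraint is nonlinear. For U-statistics, Jing et al. (2009) avoided the difficulty by applying it to jackknife pseudo-values, which gives the jackknife empirical likelihood (JEL). Chen and Ning (2016) added the artificial observation of Chen et al. (2008), so that the ratio is finite for every parameter value. They proved Wilks' theorem for the resulting AJEL and reported better coverage in simulations. Their theorem gives no rate, so it does not say how the level of adjustment should be chosen. Later limit theorems for JEL cover vector-valued kernels (Peng and Tan, 2018) and nonstandard asymptotics (Matsushita and Otsu, 2021). We know of no published second-order theory for the JEL or AJEL of general U-statistics.

Much more is known for ordinary empirical likelihood. A Bartlett factor reduces its coverage error to $O(n^{-2})$ (DiCiccio et al., 1991). Liu and Chen (2010), whose work is the closest to ours, obtained this rate by taking the level of adjustment to be half the Bartlett constant. These results rest on Edgeworth expansions for smooth functions of means, which do not cover general U-statistics. For U-statistics of degree two, Callaert et al. (1980) and Bickel et al. (1986) obtained expansions with remainder $o(n^{-1})$ under conditions on the quadratic part. For symmetric statistics under Cram\'er's condition, Bentkus et al. (1997) obtained $O(n^{-1})$, and G\"otze and Bloznelis (2021) obtained $o(n^{-1})$ when the quadratic part is not reducible. For Studentized U-statistics see Helmers (1991), Maesono (1997) and the Berry--Esseen bound of Jing et al. (2026). None of these remainders is as small as $O(n^{-2})$.

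In this paper we replace the limit theorem of Chen and Ning by an explicit expansion, determine when JEL is Bartlett correctable, and construct levels of adjustment with errors of any polynomial order. For rank statistics the main point is that the sample moments of the pseudo-values make the likelihood ratio far smoother than the U-statistic itself. Section 2 states the results, Section 3 applies them to the two simulation examples of Chen and Ning, and Section 4 discusses their limits. The proofs are in the Appendix.

\section{Higher-Order Adjusted Jackknife Empirical Likelihood}
Let $Z_1,\dots,Z_n$ be pooled from a fixed number of independent samples. Sample $s$ consists of $n_s$ independent observations with law $F_s$, and $\pi_s=n_s/n$. The kernel $h$ has $m_s\ge1$ arguments from sample $s$ and is symmetric in them. Both $h$ and the $F_s$ are fixed. Let $U_n$ be the U-statistic and $\theta=\E h$. The pseudo-values are $\widehat V_i=nU_n-(n-1)U^{(-i)}$, where $U^{(-i)}$ is the U-statistic recomputed without $Z_i$. With this convention $\E\widehat V_i=\theta$ for all sample sizes. Put
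\[
Y_i=\widehat V_i-U_n,\qquad M_j=n^{-1}\sum_iY_i^j,\qquad \tau^2=n(U_n-\theta)^2/M_2 .
\]
For levels $a_1,a_2$ with sum $a=a_1+a_2$, the AJEL statistic is
\begin{equation}\label{W}
W=2\sup_\lambda\Big[\sum_{i=1}^n\log\{1+\lambda(\widehat V_i-\theta)\}+\sum_{l=1}^2\log\{1-\lambda a_l(U_n-\theta)\}\Big].
\end{equation}
The case $a_1=a_2=0$ is JEL. The case $a_1>0=a_2$ is the statistic of Chen and Ning, with the added value centered as in their proof. The optional second value is a device of Liu and Chen (2010). Whenever $a_1>0$, $W$ is finite for all $\theta$.

Let $h_s,h_{ss'},h_{ss's''}$ be the canonical Hoeffding projections of $h$ with arguments in the indicated samples. Each is multiplied by the number of ways to place these arguments in $h$; for one sample the factors are $m_1$, $m_1(m_1-1)$ and $m_1(m_1-1)(m_1-2)$. Put $\sigma^2=\sum_s\E h_s^2/\pi_s$. On the disjoint union of the sample spaces define
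\[
g=\frac{h_s}{\sigma\pi_s},\qquad \psi=\frac{h_{ss'}}{\sigma\pi_s\pi_{s'}},\qquad \chi=\frac{h_{ss's''}}{\sigma\pi_s\pi_{s'}\pi_{s''}} .
\]
Let $\av{\cdot}$ denote integration of all arguments against $\mu=\sum_s\pi_sF_s$, and let $\Psi g(y)=\int\psi(y,y')g(y')\,d\mu(y')$. With $\sigma_s^2=\int g^2dF_s$, set
\begin{gather*}
\gamma=\av{g^3},\quad\kappa=\av{g^4},\quad\rho=\sum_s\sigma_s^2,\quad\nu=\sum_s\pi_s\sigma_s^4,\quad\alpha_1=\av{g\Psi g},\\
\alpha_2=\av{g^2\Psi g},\quad\alpha_3=\av{(\Psi g)^2},\quad\alpha_4=\av{\chi\,g^{\otimes3}},\quad\alpha_5=\av{\psi^2}.
\end{gather*}
Define $b(x)=b_0+b_1x+b_2x^2$ by
\begin{align*}
b_0&=\frac\kappa4-\frac{\gamma^2}6-\frac{\gamma\alpha_1}2-\frac{\alpha_1^2}8+\alpha_2+\frac{\alpha_3}2-\frac{\alpha_5}4-\frac{\rho+\nu-2}2,\\
b_1&=\frac{3\alpha_1^2}4-\frac{\gamma\alpha_1}6-\frac{\alpha_3}2-\frac{\alpha_4}3-\frac{\nu-1}2,\qquad b_2=\frac{\alpha_1^2}8 .
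\end{align*}

We assume the following throughout.
\begin{itemize}
\item[(C1)] $\E|h|^p<\infty$ for all $p$, and each $\pi_s$ is bounded away from zero.
\item[(C2)] $\limsup_{|t|\to\infty}|\int e^{ith_s}dF_s|<1$ for at least one $s$.
\end{itemize}
The faster rates use one of two further conditions.
\begin{itemize}
\item[(R)] There are two samples, $m_1=m_2=1$, and $h$ has infinite rank: it is not almost everywhere a finite sum $\sum_lf_l(x)\tilde f_l(y)$.
\item[(L)] In some sample $s$, $Z=(X,X')$ with $X$ real ($X'$ may be absent), and $F_s\ge c\,\mathrm{Leb}_J\times P'$ for an interval $J$, a law $P'$ and some $c>0$. For $x,\tilde x\in J$,
\begin{align*}
|h((x,x'),\cdot)-h((\tilde x,x'),\cdot)|&\le L(x',\cdot)|x-\tilde x|,\\
|h_s(x,x')-h_s(\tilde x,x')|&\ge c|x-\tilde x|,
\end{align*}
where $L$ has all moments under $P'$ and the laws of the other arguments.
\end{itemize}
Let $p_1$ be the $\chi_1^2$ density. All remainders below are uniform for $x$ in compact subsets of $(0,\infty)$.

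\begin{theorem}\label{t1}
If $a_1,a_2$ are nonrandom and $O(\log n)$, then
\begin{equation}\label{main}
P(W\le x)=P(\chi_1^2\le x)+\frac{2xp_1(x)}n\{a-b(x)\}+o(n^{-1}).
\end{equation}
If the levels are bounded and (R) or (L) holds, the remainder is $O(n^{-2})$.
\end{theorem}

Thus the customary level $a=(\log n)/2$ raises the coverage, but it leaves an error of exact order $(\log n)/n$, which is larger than that of JEL. For a mean, $b(x)=\kappa/4-\gamma^2/6$ is the level of Liu and Chen. In general $b$ is not constant.

\begin{corollary}\label{c1}
Let $\pi=(\pi_s)$ converge, and evaluate the constants at the limit. There are constants $a_1,a_2,c$ with $P\{W\le(1+c/n)x\}=P(\chi_1^2\le x)+o(n^{-1})$ for all $x>0$ if and only if
\[
\alpha_1=0\quad\text{and}\quad3\alpha_3+2\alpha_4+3(\nu-1)=0 .
\]
When $\sum_sm_s\le2$, this holds if and only if $\Psi g=0$ and all $\sigma_s^2$ are equal.
\end{corollary}

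We therefore let the level depend on $\tau^2$, in the manner of the polynomial corrections of Cordeiro and Ferrari (1991). A \emph{connected product} $\Gamma$ is a product of $|\Gamma|$ copies of $h-\theta$, each at distinct variables, which cannot be split into two groups with no variable in common. Let $U_\Gamma$ be its average over distinct observations, and put $\vartheta_\Gamma=\E U_\Gamma/\sigma^{|\Gamma|}$. This vanishes if $|\Gamma|=1$. A monomial $\prod\vartheta_\Gamma$ with all $|\Gamma|\ge2$ has \emph{weight} $\sum(|\Gamma|-2)$.

Writing out the projections expresses $b(x)$ as a polynomial in $x$ and the $\vartheta_\Gamma$, of weight at most $2$, with coefficients smooth in $\pi$. For any polynomial $q$ in these variables, let $\hat q$ be the result of replacing $\vartheta_\Gamma$ by $\widehat U_\Gamma/M_2^{|\Gamma|/2}$. Here $\widehat U_\Gamma$ is $U_\Gamma$ computed from $h-U_n$. We use the levels
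\begin{equation}\label{lev}
a=\hat b(\tau^2)+\sum_{l=2}^kn^{1-l}\hat q_l(\tau^2),\qquad q_l\text{ of weight at most }2l .
\end{equation}

\begin{theorem}\label{t2}
Let $a_2=O(\log n)$ be nonrandom, and let $a_1=a-a_2$.
\begin{itemize}
\item[(i)] If $a=\hat b(\tau^2)$, then $P(W\le x)=P(\chi_1^2\le x)+o(n^{-1})$.
\item[(ii)] There are polynomials $q_2,q_3,\dots$, depending only on $(m_s)$, $\pi$ and $a_2$, with the following property. Under (R) or (L), for every $k\ge1$ and bounded $a_2$, the level \eqref{lev} gives
\[
P(W\le x)=P(\chi_1^2\le x)+O(n^{-k-1}).
\]
For unbounded $a_2$ the error is $o(n^{-k})$.
\end{itemize}
\end{theorem}

For a confidence set with critical value $x$, one may put $x$ in place of $\tau^2$ in \eqref{lev}, so that the level does not depend on $\theta$. The proof is the same, with the $q_l$ recomputed. To keep $W$ finite for all data, take $a_2=-\log n$ and $a_1=\max(1,a+\log n)$ in this version. The truncation acts with probability smaller than any power of $n^{-1}$, so it does not affect the conclusions.

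\section{Examples}
\begin{example}[Probability weighted moment]
Let $h(x,y)=\max(x,y)/2$, and let $F_1$ be the $\chi_1^2$ law. The kernel is Lipschitz and $h_1'(x)=F_1(x)$, so (C1), (C2) and (L) hold. The derivative of $\Psi g$ is a positive multiple of $\int_0^xg\,dF_1<0$. By Corollary \ref{c1}, JEL is not Bartlett correctable. The level $\hat b(\tau^2)$ nevertheless gives error $O(n^{-2})$.
\end{example}

\begin{example}[Area under the ROC curve]
Let $h(x,y)=I(x<y)$, where $F_1,F_2$ have positive densities on a common interval. Then (C2) and (R) hold, so every polynomial rate is attainable. In contrast, $U_n$ lies on a grid of span $1/(n_1n_2)$ and has variance $O(n^{-1})$. It therefore has an atom of size at least $cn^{-3/2}$, and no continuous function approximates its distribution function to a smaller order.

If $F_1=F_2$ and $n_1=n_2$, put $u=F_1(Z)$. Then $g=\mp\sqrt{12}(u-\frac12)$ and $\Psi g=6u(1-u)-1$. Hence $\gamma=\alpha_1=\alpha_4=0$, $\kappa=9/5$, $\alpha_2=-2/5$, $\alpha_3=1/5$, $\alpha_5=\rho=2$ and $\nu=1$, so
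\[
b(x)=-\frac{17}{20}-\frac x{10}.
\]
Here JEL already overcovers, and every positive level increases the leading error.
\end{example}

\section{Discussion}
The second-order correction for a U-statistic is in general a quadratic function of the critical value, whereas for a mean it is a constant. Our assumptions are stronger than those of the first-order theorem. Some strengthening is needed, since $b$ involves fourth moments and, for a Bernoulli mean, $W$ has atoms of order $n^{-1/2}$. We have not tried to minimize the number of moments. For kernels satisfying neither (R) nor (L), such as Kendall's, we prove only the error $o(n^{-1})$. The results concern fixed laws, and we have not studied the estimated levels in small samples.

\section*{Appendix}
We take $\theta=0$ and $\sigma=1$; the scaling multiplies $h$ by a smooth function of $\pi$. By passing to subsequences we may assume that $\pi$ converges. Put
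\[
\e=n^{-1/2},\quad\delta=\tfrac1{20},\quad x=z^2,\quad T=\sqrt n\,U_n,\quad S(f)=\e\sum_if(Z_i),\quad S=S(g).
\]
Bounds are uniform for $|z|$ in compact subsets of $(0,\infty)$. A quantity is \emph{negligible} if it is $O(n^{-k})$ for all $k$, and ``w.o.p.'' means outside an event of negligible probability. We write $R\prec r_n$, or $R=O_\prec(r_n)$, if $\|R\|_p=O(r_nn^\eta)$ for all $p\ge1$ and $\eta>0$. The operator $\E_B$ integrates out the observations in a block $B$ of indices. The function $\zeta$ is smooth, has compact support, and equals $1$ on the unit ball.

For a canonical kernel $f$, a family $\mathcal I$ of index sets and $p\ge2$, Burkholder's inequality and induction on the degree give
\begin{equation}\label{burk}
\Big\|\sum_{I\in\mathcal I}f(Z_I)\Big\|_p\le C|\mathcal I|^{1/2}\|f\|_p .
\end{equation}
A \emph{polynomial statistic} is a nonrandom linear combination of finitely many U-statistics whose kernels are fixed and have all moments. Products of polynomial statistics are again such. The Hoeffding kernels of a polynomial statistic $R$ lie in a fixed finite-dimensional space, on which all $L^p$ norms are equivalent. Hence \eqref{burk} gives, for $q\ge0$ disjoint blocks of size $O(m)$,
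\begin{equation}\label{infl}
\Big\|\prod_{l=1}^q(1-\E_{B_l})R\Big\|_p\le C(m/n)^{q/2}\|R\|_2 .
\end{equation}

\subsection*{A.1 Reduction to a polynomial statistic}
For $i$ in sample $s$ we have $Y_i=(n-1)m_s(\bar U_i-U_n)/(n_s-m_s)$, where $\bar U_i$ averages $h$ over the tuples containing $Z_i$. Sorting products by their pattern of common indices expresses $M_j$ and $\widehat U_\Gamma$ as polynomials in the $U_{\Gamma'}$. Each monomial contains $j$, respectively $|\Gamma|$, copies of $h$, and the coefficients are smooth in $(\pi,1/n)$. Disconnected products are eliminated by induction, since multiplying the averages of their components produces only additional terms with fewer components.

\begin{lemma}\label{red}
Take the levels of Theorem \ref{t1} or of \eqref{lev}, and fix $r\ge3$. There are $c_l(z)$, polynomial in $z$, $M_2^{\pm1/2}$, the $M_j$, the $\widehat U_\Gamma$ and the nonrandom levels, with the following properties. Let $D_z$ be $T-\sum_{l=0}^r\e^lc_l(z)$, with powers of $M_2$ replaced by their Taylor polynomials of order $r$ at $1$.
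\begin{itemize}
\item[(a)] For $z>0$, up to a negligible error, $P(W\le z^2)$ lies between the two numbers $P(D_z\le\pm\e^r)-P(D_{-z}\le\mp\e^r)$.
\item[(b)] $c_l(-z)=(-1)^{l+1}c_l(z)$. With $a$ evaluated at $\tau^2=z^2$ to leading order,
\begin{gather*}
c_0=zM_2^{1/2},\qquad c_1=-z^2M_3/(3M_2),\\
c_2=M_2^{1/2}\Big\{\Big(\frac{M_4}{4M_2^2}-\frac12-\frac{2M_3^2}{9M_2^3}\Big)z^3+az\Big\}.
\end{gather*}
For $j\ge3$, $M_j$ first enters in $c_{j-2}$, through $(-1)^jz^{j-1}M_j/(jM_2^{(j-1)/2})$.
\item[(c)] $U_\Gamma$ enters $c_l$ only if $|\Gamma|\le l+2$. Moreover, $D_z$ is a polynomial in the variables $\e^{|\Gamma|-2}U_\Gamma$ whose coefficients contain no negative power of $\e$.
\end{itemize}
\end{lemma}

\begin{proof}
For any small $\eta>0$, w.o.p. $|T|$, $\max|Y_i|$ and $|a_l|$ are at most $n^\eta$, and $|M_2-1|\le\e n^\eta$. With $\lambda=\e u$ and $|u|\le n^{2\eta}$, the concave function in \eqref{W} equals
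\begin{equation}\label{ser}
\sum_{j\ge1}\frac{(-1)^{j-1}u^j}{j}\Big\{\frac{\e^{j-2}}n\sum_i(Y_i+\e T)^j+(-\e^2T)^j(a_1^j+a_2^j)\Big\}.
\end{equation}
This differs from $uT-u^2M_2/2$ by $O(\e n^{C\eta})$, together with two derivatives. So the maximum is attained near $T/M_2$, and successive substitution gives
\[
W=T^2/M_2+\sum_{l=1}^r\e^lw_l(T)+O(\e^{r+1}n^{C\eta}).
\]
The polynomial $w_l$ has the parity of $l$, because \eqref{ser} is unchanged when $\e,u,T$ all change sign. On the scale $M_2=1$,
\[
w_1=\tfrac23M_3T^3,\qquad w_2=(M_3^2+1-M_4/2)T^4-2aT^2,
\]
and $M_j$ first enters through $2(-1)^{j-1}\e^{j-2}T^jM_j/j$.

In particular $W=T^2/M_2+o(1)$, and near $T=\pm zM_2^{1/2}$ the slope of the polynomial is bounded away from zero. Inverting it there gives the endpoints $\sum_l\e^lc_l(\pm z)$ up to $o(\e^r)$. This proves (b). It also proves (a), since $D_{-z}-D_z\ge z$ w.o.p.

Finally, \eqref{ser} is a series in $u$, $T$, $\e^2$, $\e^{j-2}M_j$ $(j\ge2)$ and $\e^2a_l$. By the weight restriction in \eqref{lev}, each $\widehat U_\Gamma$ in $\e^2a_l$ is accompanied by its own factor $\e^{|\Gamma|-2}$. With the description of $M_j$ and $\widehat U_\Gamma$ above, this gives (c).
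\end{proof}

\subsection*{A.2 Low and medium frequencies}
The next lemma is a form of the conditioning argument of Callaert et al. (1980) and Bickel et al. (1986).

\begin{lemma}\label{block}
Let $F$ and $R$ be real functions of independent variables, where $R$ is a sum of functions of at most $d$ variables each. For disjoint blocks $B_1,\dots,B_{qd}$,
\[
|\E e^{i(F+R)}|\le C_{q,d}\max_l\big\{\E|\E_{B_l}e^{iF}|+\|R-\E_{B_l}R\|_q^q\big\}.
\]
\end{lemma}

\begin{proof}
For $A\subset\{1,\dots,qd\}$, let $R_A$ be $R$ with the blocks $B_l$, $l\in A$, integrated out. Let $\bar R$ correspond to the full set. By Hoeffding's decomposition, $R_A-\bar R$ is a polynomial of degree at most $d$ in the indicators $I(l\in A)$. Thus $\sum_A(-1)^{|A|}(R_A-\bar R)^j=0$ for $j<q$, and Taylor's formula gives
\[
\Big|\sum_A(-1)^{|A|}e^{iR_A}\Big|\le\sum_A|R_A-\bar R|^q .
\]
Also $\|R_A-\bar R\|_q\le\sum_l\|R-\E_{B_l}R\|_q$. Multiply the alternating sum by $e^{iF}$ and take expectations. The term $A=\emptyset$ is $\E e^{i(F+R)}$, and a term with $l\in A$ has modulus at most $\E|\E_{B_l}e^{iF}|$.
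\end{proof}

\begin{lemma}\label{low}
Let $D$ be $D_z$ or $\{1-\e S(f)\}D_z$, where on each sample $f$ is a fixed centered function with all moments, times a smooth function of $\pi$. For every $k$ there is a function $G$, with $G(-\infty)=0$ and Fourier--Stieltjes transform
\[
\widehat G(t)=e^{-itz-t^2/2}\Big\{1+\sum_{l=1}^{l_0}\e^lP_l(it;z)\Big\},
\]
such that $\E e^{itD}-\widehat G(t)=O(n^{-k})$ for $|t|\le n^{1-\delta}$. The $P_l$ vanish at $t=0$, are smooth in $\pi$, and are polynomial in $it$, $z$ and the nonrandom levels. For $D=D_z$ and $l<2k$, we have $P_l(it;-z)=(-1)^lP_l(-it;z)$, and $P_l$ is a polynomial of weight at most $l$ in the $\vartheta_\Gamma$ that does not otherwise depend on $h$ or the $F_s$.
\end{lemma}

\begin{proof}
Write $D=S-z+R$, where $R\prec\e$. First let $n^\delta\le|t|\le n^{1-\delta}$. Take blocks of size $m=\lceil n^\delta(1+n/t^2)\rceil$ in the sample satisfying (C2). Then
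\[
|\E_Be^{itS}|\le\exp\{-cm\min(1,t^2/n)\}\le\exp(-cn^\delta).
\]
By \eqref{infl}, $t(R-\E_BR)\prec|t|\sqrt m/n=O(n^{-\delta/2})$. Lemma \ref{block} shows that $\E e^{itD}$ is negligible, as is any $\widehat G(t)$ of the stated form.

Now let $|t|\le n^\delta$. Up to $O(n^{-k})$ we may replace $e^{itR}$ by a Taylor polynomial. Each $R^j$ is a combination of U-statistics whose coefficients have expansions in integer powers of $\e$. A U-statistic with kernel $f_1$, having $d_s$ arguments from sample $s$, contributes
\[
\E\big\{f_1(Z_I)e^{it\e\sum_{i\in I}g(Z_i)}\big\}\prod_s\Big(\int e^{it\e g}dF_s\Big)^{n_s-d_s}.
\]
Since $\e|t|^3\le n^{3\delta-1/2}$, Taylor's formula expands the first factor and the logarithm of the second to any required accuracy. This gives $e^{-itz-t^2/2}$ times a finite sum of powers of $\e$ with polynomial coefficients.

The coefficients of $\e^l$, $l<2k$, are unique, as is seen along sequences with fixed $t$, fixed nonrandom levels and fixed rational $\pi$. By the central limit theorem, those of negative powers vanish and that of $\e^0$ is $1$. Both $S$ and $D_z$ change sign under the formal substitution $(\e,z)\to(-\e,-z)$, which leaves $n$ and the U-statistics unchanged. This gives the parity.

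The same calculation expands $\E(D^qe^{itD})$ locally uniformly in $t$, so the expansion may be differentiated at $t=0$. Hence the coefficients of $P_l$ are linear combinations of the coefficients of $\e^l$ in the moments of $D_z$. By Lemma \ref{red}(c), it remains to consider $\E\prod_{j=1}^N\e^{|\Gamma_j|-2}U_{\Gamma_j}$. Suppose a pattern of common indices joins the $N$ products into $N'$ components $\Gamma$. Its relative frequency is $\e^{2(N-N')}$ times a smooth function of $(\pi,1/n)$. It therefore contributes a smooth multiple of $\prod_\Gamma\e^{|\Gamma|-2}\vartheta_\Gamma$, which vanishes if some $|\Gamma|=1$. This proves the claim about weights.
\end{proof}

Esseen's smoothing inequality (Petrov, 1975, Chapter V) bounds $\sup_y|P(D\le y)-G(y)|$ by a constant times
\[
\int_{|t|\le\Lambda}|\E e^{itD}-\widehat G(t)|\frac{dt}{|t|}+\frac{\sup|G'|}\Lambda .
\]
The integrand is bounded near zero, because $\E|D|=O(1)$. Lemma \ref{low} therefore gives
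\begin{equation}\label{smooth}
\sup_y|P(D\le y)-G(y)|\le C\int_{n^{1-\delta}\le|t|\le\Lambda}|\E e^{itD}|\frac{dt}{|t|}+\frac C\Lambda+O(n^{1-k}).
\end{equation}
We write $G_z$ for the function $G$ of $D_z$, and always take $k$ large enough.

\subsection*{A.3 The term of order $n^{-1}$}
Let $U_n=\sum_Iu_I$ be Hoeffding's decomposition, and let $|I|_s$ count the indices of $I$ in sample $s$. For $i$ in that sample,
\[
Y_i=(n-1)\sum_Iu_I\,\frac{n_s1_{\{i\in I\}}-|I|_s}{n_s-|I|_s}.
\]
Let $\iota(y,y')$ equal $1/\pi_s$ if both points belong to sample $s$, and $0$ if they belong to different samples. Put
\begin{align*}
\ell(y,y')&=\psi(y,y')-\iota(y,y')g(y'),\\
\ell_2(y,y',y'')&=\chi(y,y',y'')-\{\iota(y,y')+\iota(y,y'')\}\psi(y',y'').
\end{align*}
Then, with sums over indices other than $i$,
\[
Y_i=(1-\e^2)g(Z_i)+\e^2\sum_j\ell(Z_i,Z_j)+\e^4\sum_{j<j'}\ell_2(Z_i,Z_j,Z_{j'})+O_\prec(\e^3).
\]
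Below, $\sum f$ denotes the sum of a symmetric kernel $f$ over increasing tuples. Since $\av{\ell^2}=\alpha_5+\rho$, we obtain
\begin{align*}
M_2&=1+\e S(v)+\e^2(\alpha_5+\rho-2)+\e^4\textstyle\sum\omega+O_\prec(\e^3),\\
M_3&=\gamma+\e S(v_3)+O_\prec(\e^2).
\end{align*}
Here $v=g^2-\sigma_s^2+2\Psi g$ on sample $s$. The function $v_3$ is $g^3+3\int g^2(u)\ell(u,\cdot)\,d\mu(u)$, centered in each sample. The kernel $\omega(y,y')$ is the canonical part of
\begin{equation}\label{om}
2\Big[g(y)\ell(y,y')+g(y')\ell(y',y)+\int\{\ell(u,y)\ell(u,y')+g(u)\chi(u,y,y')\}\,d\mu(u)\Big].
\end{equation}
Put $\gamma_j=\gamma+j\alpha_1$. From $\int\ell(\cdot,y)g(y)\,d\mu(y)=\Psi g-\sigma_s^2$ we get
\begin{gather*}
\av{gv}=\gamma_2,\qquad\av{v^2}=\kappa-\nu+4\alpha_2+4\alpha_3,\qquad\av{g^2v}=\kappa-\nu+2\alpha_2,\\
\av{v\Psi g}=\alpha_2+2\alpha_3,\qquad\av{gv_3}=\kappa-3\nu+3\alpha_2,\\
\av{\omega\,g^{\otimes2}}=4\alpha_2+2\alpha_3+2\alpha_4-2\nu .
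\end{gather*}
Lemma \ref{red}(b) now gives
\begin{equation}\label{hoef}
D_z=K_1+S(g_n)+\e^3\textstyle\sum\psi_n+\e^5\sum\chi+O_\prec(\e^3),
\end{equation}
with $K_1$ as below and
\[
g_n=g-\e zv/2+\e^2z^2(v_3-\gamma v)/3,\qquad\psi_n=\psi-\e z(\omega/2-v\otimes v/4).
\]
Expand the exponential of the nonlinear terms. In $(\sum\psi_n)^2$, separate the pairs sharing two, one or no indices. For fixed $t$, up to $O_\prec(\e^3)$, $\E e^{itD_z}$ equals $e^{itK_1}\E e^{itS(g_n)}$ times
\[
1+\frac{\e(it)^3}2\av{\psi_ng_n^{\otimes2}}+\e^2\Big\{\frac{(it)^2\alpha_5}4+(it)^4\Big(\frac{\alpha_2+\alpha_3}2+\frac{\alpha_4}6\Big)+\frac{(it)^6\alpha_1^2}8\Big\}.
\]
To the same accuracy the product is $\exp\{\sum_{j\le4}K_j(it)^j/j!\}$, where
\begin{align*}
K_1&=-z+\tfrac13\e\gamma z^2-\e^2z\{a+\tfrac12(\alpha_5+\rho-2)-\tfrac18\av{v^2}\}-\e^2z^3(\tfrac14\kappa-\tfrac12-\tfrac29\gamma^2),\\
K_2&=1-\e\gamma_2z+\tfrac12\e^2\alpha_5+\e^2z^2(\tfrac{11}{12}\kappa-\tfrac94\nu+3\alpha_2+\alpha_3-\tfrac23\gamma\gamma_2),\\
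K_3&=\e\gamma_3-\e^2z(\tfrac32\kappa-\tfrac92\nu+12\alpha_2+9\alpha_3+3\alpha_4-\tfrac34\gamma_2^2),\\
K_4&=\e^2(\kappa-3\nu+12\alpha_2+12\alpha_3+4\alpha_4).
\end{align*}
For the levels \eqref{lev}, $a$ stands here for $b(z^2)$. These formulas identify $P_1$ and $P_2$.

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put $y=-K_1K_2^{-1/2}$ and $\lambda_j=K_jK_2^{-j/2}$. Up to $O_\prec(\e^3)$, Fourier inversion gives
\begin{align*}
G_z(0)&=\Phi\{y-\tfrac16\lambda_3(y^2-1)-\tfrac1{24}\lambda_4(y^3-3y)+\tfrac1{36}\lambda_3^2(4y^3-7y)\}\\
&=\Phi\{z+\e e_1+\e^2(e_2z+e_3z^3)\},
\end{align*}
where
\begin{align*}
e_1&=\tfrac12\alpha_1z^2+\tfrac16\gamma_3,\\
e_2&=a+\tfrac14\alpha_5+\tfrac12(\rho+\nu-2)-\tfrac14\kappa-\alpha_2-\tfrac12\alpha_3+\tfrac{13}{72}\gamma^2+\tfrac7{12}\gamma\alpha_1+\tfrac14\alpha_1^2,\\
e_3&=\tfrac12(\nu-1)+\tfrac12\alpha_3+\tfrac13\alpha_4+\tfrac14\gamma\alpha_1-\tfrac12\alpha_1^2 .
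\end{align*}
Since $e_2+e_3z^2-e_1^2/2=a-b(z^2)$, we conclude that
\begin{equation}\label{coef}
G_z(0)-G_{-z}(0)=2\Phi(z)-1+2\e^2z\phi(z)\{a-b(z^2)\}+O_\prec(\e^3).
\end{equation}

\subsection*{A.4 High frequencies}
We iterate the symmetrization of G\"otze (1979). Let $f$ be a kernel with arguments in samples $s$ and $s'$, possibly the same. Suppose it is a linear combination of fixed kernels with all moments, that the coefficients converge, and that the limit has infinite rank. Take disjoint blocks $B_1,\dots,B_j$ of size $m$ in sample $s'$, where $n^c\le m\le n^{1-c}$. Let $\Delta_lF$ be $F$ minus its value when the $Z_i$, $i\in B_l$, are replaced by independent copies $Z_i'$. Put
\[
H_l(y)=m^{-1/2}\sum_{i\in B_l}\{f(y,Z_i)-f(y,Z_i')\},\qquad\Pi=H_1\cdots H_j .
\]

\begin{lemma}\label{weyl}
Let $F$ be a polynomial statistic with
\[
\Delta_1\cdots\Delta_jF=\lambda\sum_i\Pi(Z_i)+R,\qquad|\lambda|\asymp m^{-1/4},
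\]
where $i$ runs over sample $s$ outside $B_1,\dots,B_j$. Suppose that $R-\E_BR\prec n^{-\delta}$ for each block $B$ of $m$ such indices. Then $\E e^{iF}$ is negligible, uniformly over all $F$ satisfying these bounds.
\end{lemma}

\begin{proof}
Applying the Cauchy--Schwarz inequality $j$ times gives $|\E e^{iF}|^{2^j}\le\E e^{i\Delta_1\cdots\Delta_jF}$. By Lemma \ref{block}, it suffices to show that $\E|\int e^{i\lambda\Pi}dF_s|^m$ is negligible. Put $\eta=m^{-1/(30j)}$ and fix $k\ge3$.

Because the limiting rank is infinite, we can choose points successively to find a set $\Omega$ of tuples $(y_1,\dots,y_{jk})$, of positive $F_s^{jk}$-measure, with the following property. For large $n$, uniformly on $\Omega$, the vector $(f(y_u,Z))_u$ has covariance matrix bounded below and $k$th moments bounded above.

For a random vector $X$ in $\mathbb R^k$, the concentration inequality of Esseen (1966) states that
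\[
\sup_yP(|X-y|\le1)\le C_{k,c}\int_{|\xi|\le c}|\E e^{i\xi\cdot X}|\,d\xi .
\]
For any $k$ of the coordinates $\sqrt m\,H_l(y_u)$ and small $c$, the right side is $O(m^{-k/2})$. Hence any $k$ of the values $H_l(y_u)$ lie in a given ball of radius $\eta$ with probability $O(\eta^k)$.

Except with probability $O(\eta^k)$, each $H_l$ with $l<j$ therefore has modulus below $\eta$ at fewer than $k$ of the points. Then $|H_1\cdots H_{j-1}|\ge\eta^{j-1}$ at some $k$ points. If the values of $\Pi$ at these points differ by less than $\eta^j$, the vector of values of $H_j$ is within $\sqrt k\,\eta$ of a line determined by $H_1,\dots,H_{j-1}$. This vector has length above $1/\eta$ with probability $O(\eta^k)$, and the rest of the tube is covered by $O(\eta^{-2})$ balls of radius $\eta$. So, except with probability $O(\eta^{k-2})$, two values $\Pi(y_u)$ differ by at least $\eta^j$.

By Fubini's theorem and Markov's inequality, this holds on at least half of $\Omega$, except with probability $O(\eta^{k-2})$. In that case $\mathrm{Var}_{F_s}\Pi\ge c\eta^{2j}$. Also $\|\Pi\|_{L^3(F_s)}\le1/\eta$ w.o.p., and $|\lambda|\eta^{-3-2j}\to0$. Taylor's formula then gives
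\[
\Big|\int e^{i\lambda\Pi}dF_s\Big|^m\le\exp(-cm\lambda^2\eta^{2j})\le\exp(-c\,m^{1/3}).
\]
Since $k$ is arbitrary, the lemma follows.
\end{proof}

\begin{lemma}\label{high}
The function $\E e^{itD_z}$ is uniformly negligible
\begin{itemize}
\item[(a)] for $n^{1-\delta}\le|t|\le n^{7/5}$, if $\psi$ has infinite rank;
\item[(b)] for $n^{1-\delta}\le|t|\le n^{r/2}$, under (R);
\item[(c)] for $|t|\ge n^{1-\delta}$, under (L).
\end{itemize}
\end{lemma}

\begin{proof}
Write $|t|=n^\beta$.

(a) Let $f$ be the restriction of $\psi$ to a pair of samples on which it has infinite rank. Apply Lemma \ref{weyl} with $j=1$, $F=tD_z$ and $\lambda=t\e^3\sqrt m$, choosing $m$ so that $|\lambda|\asymp m^{-1/4}$. This choice is allowed for $\beta$ in compact subsets of $(3/4,3/2)$. By \eqref{hoef}, the nonlinear part of $D_z-\e^3\sum\psi$ is $O_\prec(\e^2)$. Thus \eqref{infl} gives $R-\E_BR\prec|t|\e^4m\asymp\e m^{1/4}\le n^{-1/4}$.

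(b) Part (a) applies. Under (R), $\chi=0$ and $\psi$ vanishes when both arguments are in sample 1. By \eqref{om}, the restriction $f$ of $\omega/2-v\otimes v/4$ to sample 1 is $\pi_2\int\psi(u,y)\psi(u,y')\,dF_2(u)$ plus a kernel of finite rank. So $f$ has infinite rank. Apply Lemma \ref{weyl} with $j=1$ and $\lambda=-tz\e^4\sqrt m$. By \eqref{hoef} and \eqref{infl}, $R-\E_BR\prec|t|\e^5m\asymp\e m^{1/4}$. This covers compact subsets of $\beta\in(5/4,2)$.

Next let $j=2$, $j=4$, or $j\ge3$ be odd, with $j\le r+2$. We treat compact subsets of
\begin{equation}\label{win}
j-\tfrac14<\beta<\tfrac32j .
\end{equation}
These intervals and the two preceding ones cover $[1-\delta,r/2]$.

Regard $D_z$ as a polynomial in the variables $y_\Gamma=\sqrt n(U_\Gamma-\E U_\Gamma)$. Let $*$ denote the product of $j$ copies of $h$ with a common first argument and distinct second arguments. On the support of $\zeta(y/n^\delta)$, Lemma \ref{red} gives
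\begin{equation}\label{der}
\frac{\partial D_z}{\partial y_\Gamma}=O(\e^jn^{2\delta})\quad(|\Gamma|>j),\qquad
\frac{\partial D_z}{\partial y_*}=c_*\e^{j-1}+O(\e^jn^{2\delta}).
\end{equation}
All derivatives of these two expressions are $O(\e^jn^{2\delta})$.

The number $c_*$ is bounded away from zero. Indeed, $U_*$ has coefficient $\pi_1^{1-j}+O(n^{-1})$ in $M_j$. For $j=2$ or odd $j$, the levels do not contribute to $c_*$, because $\hat q_l$ enters with the even power $\e^{2l}$ and involves only $|\Gamma|\le2l+2$ (take $q_1=b$). So $|c_*|=\pi_1^{1-j}|z|^{j-1}/j$. For $j=4$ the same holds with nonrandom levels. With the levels \eqref{lev}, the product $*$ occurs in $b$ only through $\kappa/4$, and then $|c_*|=\pi_1^{-3}|z^3+z|/4$.

Consider $\Theta(y)=\zeta(y/n^\delta)\exp\{it(D_z-c_*\e^{j-1}y_*)\}$. Every differentiation of $\Theta$ costs at most a fixed power of $n$, so its Fourier transform has $L^1$ norm at most $n^C$. By \eqref{der}, differentiation in $y_*$, or in $y_\Gamma$ with $|\Gamma|>j$, costs $O(|t|\e^jn^{2\delta})$; note that $|t|\e^j\ge1$. Repeated integration by parts shows that the transform has negligible mass outside the set where
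\begin{equation}\label{reg}
|\xi_\Gamma|\le|t|\e^jn^{3\delta}\quad\text{for }\Gamma=*\text{ and for }|\Gamma|>j .
\end{equation}
Since $\zeta(y/n^\delta)=1$ w.o.p., it suffices to show that $\E e^{iF}$ is negligible for $F=tc_*\e^{j-1}y_*+\xi\cdot y$, uniformly under \eqref{reg}.

Take $B_1,\dots,B_j$ in sample 2 and $f=h$. The operator $\Delta_1\cdots\Delta_j$ annihilates every $y_\Gamma$ with fewer than $j$ arguments from sample 2, however large $\xi_\Gamma$ is. The term in $y_*$ becomes exactly $\lambda\sum_i\Pi(Z_i)$, with $|\lambda|\asymp|t|\e^{3j}m^{j/2}$. By \eqref{win} we can choose $m$ so that $|\lambda|\asymp m^{-1/4}$.

Every other connected product with at least $j$ arguments from sample 2 has $|\Gamma|>j$. Only the Hoeffding terms of $y_\Gamma$ of order at least $j+1$ contribute to $R-\E_BR$, and they have norm $O(\e^j)$. So \eqref{infl} and \eqref{reg} give
\[
R-\E_BR\prec|t|\e^jn^{3\delta}\,\e^j(m/n)^{(j+1)/2}\asymp n^{3\delta}\e m^{1/4}\le n^{-\delta}.
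\]
Lemma \ref{weyl} completes the proof of (b).

(c) We split off a smooth part of $F_s$ and integrate by parts, as Bally and Caramellino (2016) do for sums. The map $x\mapsto g(x,x')$ is bi-Lipschitz on $J$, with inverse Lipschitz uniformly in $x'$. Let $x_0$ be the midpoint of $J$, and restrict $P'$ to a set of positive measure on which the Lipschitz constant is bounded. Use $u=g(x,x')-g(x_0,x')$ as a coordinate. Then $F_s$ dominates a multiple of the law under which $u$ is uniform on a small interval $J_0$ and independent of $X'$. Hence $F_s$ has a mixture component under which $u$ is independent of $X'$ and has a smooth density $p_0$ supported inside $J_0$.

Fix $N$. Among the first $\lceil\log^2n\rceil$ observations of the sample, w.o.p. at least $N$ come from this component. There are $O(\log^{2N}n)$ possibilities for the first $N$ of them. It thus suffices to bound
\[
\E\Big|\int e^{itD_z}\prod_{l=1}^Np_0(u_l)\,du\Big|,
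\]
where the other observations have their original laws.

As a function of $u$, $D_z/\e$ is $\sum_lu_l+Q$ plus a constant, where $Q=(D_z-S+z)/\e\prec1$. The Hoeffding kernels of $Q$ are combinations of projections of products of $h$. They are Lipschitz in $u_l$, with constants having all moments. Their difference quotients are canonical in the other arguments, so \eqref{burk} and Fatou's lemma give $\partial_lQ\prec\e$, with $u$ uniform on $J_0^N$. Hoeffding's decomposition in $u$ gives $Q=\sum_AQ_A$, where $Q_A$ depends on at most $d$ coordinates, $d$ is independent of $N$, and $\partial_lQ_A\prec\e$. Integration by parts yields
\[
\int e^{itD_z}p_0(u_l)\,du_l=\int e^{itD_z}\Big\{\frac{ip_0'(u_l)}{t\e}-p_0(u_l)\sum_{A\ni l}\partial_lQ_A\Big\}du_l .
\]
Each term on the right carries a factor $O_\prec(n^{\delta-1/2})$ involving at most $d$ coordinates. In each term, repeat the step with a coordinate not yet involved. After $\lfloor N/d\rfloor$ steps, H\"older's inequality gives the bound $O_\prec(n^{(\delta-1/2)\lfloor N/d\rfloor})$. Since $N$ is arbitrary, (c) follows.
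\end{proof}

It remains to treat finite rank under (C2) alone. The idea of separating the large maxima of a conditional characteristic function and then averaging over $t$ is taken from G\"otze and Bloznelis (2021).

\begin{lemma}\label{fin}
If $\psi$ has finite rank, then $P(D_z\le y)=G_z(0)+o(n^{-1})$ uniformly for $|y|\le\e^3$.
\end{lemma}

\begin{proof}
Diagonalize the compression of $(h_{ss'})$ to the orthogonal complement of $(h_s)$ in $L^2(\sum_sF_s)$. This gives
\[
\psi=\sum_{l=1}^q\lambda_lf_l\otimes f_l+g\otimes f_0+f_0\otimes g,
\]
where $q\ge0$, $\lambda_l\ne0$, and $g,f_1,\dots,f_q$ are linearly independent. On each sample the $f_l$ are fixed centered functions with all moments, up to factors smooth in $\pi$. Put $\widetilde D=\{1-\e S(f_0)\}D_z$ and $w=z(f_0-v/2)$. The product $S\,S(f_0)$ cancels, and \eqref{hoef} gives
\[
\widetilde D=\text{const}+D^\circ+O_\prec(\e^2),\qquad D^\circ=S(g+\e w)+\frac\e2\sum_{l=1}^q\lambda_lS(f_l)^2 .
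\]

Fix $M$, and let $n^{1-\delta}\le|t|\le Mn$. Use blocks containing $m=\lfloor n^{1-\delta}\rfloor$ observations from every sample. Lemma \ref{block} and \eqref{infl} give
\[
|\E e^{it\widetilde D}|\le C\,\E|\E_Be^{itD^\circ}|+O(n^{-2}).
\]
Define
\[
\mathcal N(f)^2=\sum_s\Big(1-\Big|\int e^{if}dF_s\Big|\Big)=\frac12\sum_s\inf_{c\in\mathbb R}\int|e^{if}-e^{ic}|^2dF_s .
\]
The functional $\mathcal N$ is even and subadditive, $\mathcal N(f)\le C\|f\|_2$, and $|\E_Be^{i\sum f(Z_i)}|\le e^{-m\mathcal N(f)^2}$.

Suppose $q=0$. We claim that $\mathcal N(t\e g+t\e^2w)$ is bounded away from zero for large $n$. Otherwise it tends to zero along a sequence. On the sample in (C2) the argument has the form $c_jh_s+w_j$, where $|c_j|\to\infty$ and the $w_j$ are bounded in a finite-dimensional space. Pass to a subsequence on which $w_j$ converges and $|c_{j+1}-c_j|\to\infty$. Subadditivity on this sample gives $|\int e^{i(c_{j+1}-c_j)h_s}dF_s|\to1$, contrary to (C2). So $\E|\E_Be^{itD^\circ}|$ is negligible.

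Suppose $q\ge1$. For $y\in\mathbb R^q$ write
\[
\zeta(y/n^\delta)\exp\Big(\frac{it\e}2\sum_l\lambda_ly_l^2\Big)=\int A_t(\xi)e^{i\xi\cdot y}d\xi .
\]
The function $A_t$ is the convolution of a function of bounded $L^1$ norm with a Fresnel kernel of modulus $C|t\e|^{-q/2}$. Hence $|A_t|\le C|t\e|^{-q/2}$. Each derivative of the left side costs $O(n^{1/2+\delta})$, so $A_t$ has negligible mass on $|\xi|>n^{1/2+2\delta}$. For $p=(t,\xi)$ put $f_{[p]}=\e\{t(g+\e w)+\sum_l\xi_lf_l\}$. Up to a negligible error,
\[
\E|\E_Be^{itD^\circ}|\le C|t\e|^{-q/2}\int_{|\xi|\le n^{1/2+2\delta}}e^{-m\mathcal N(f_{[p]})^2}d\xi .
\]

For small $c$, if $|t|\le cn$ and $|\xi|\le c\sqrt n$, then
\begin{equation}\label{sep}
\mathcal N(f_{[p]})\ge c'\min(1,\e|p|).
\end{equation}
When $|t\e|$ is below a small constant, this follows from Taylor's formula and linear independence. Otherwise $\mathcal N(t\e g)$ is bounded below by (C2), while the remaining terms have norm $O(c)$.

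Cover the range of $p$ by $O(n^{2\delta q})$ boxes, small enough that \eqref{sep} applies to differences within a box. If $p^*$ minimizes $\mathcal N(f_{[p]})$ on a box, then $\mathcal N(f_{[p]})\ge\frac12\mathcal N(f_{[p-p^*]})$ there. So the integral of $e^{-m\mathcal N(f_{[p]})^2}$ over a box is $O(n^{\delta(q+1)/2})$. The integral in \eqref{smooth}, for $\widetilde D$ and $\Lambda=Mn$, is therefore at most
\[
Cn^{-1+\delta}\,n^{-(1/2-\delta)q/2}\,n^{2\delta q}\,n^{\delta(q+1)/2}+O(n^{-2}\log n)=O(n^{-1-1/40}).
\]

Since $M$ is arbitrary, in both cases $\widetilde D$ has distribution function $\widetilde G+o(n^{-1})$, with $\widetilde G$ from Lemma \ref{low}. Also $1-\e S(f_0)\in[1/2,2]$ w.o.p. Thus $P(D_z\le y)=\widetilde G(0)+o(n^{-1})$ for $|y|\le\e^3$.

Finally, let $X$ be an independent $N(0,n^{-3/2})$ variable. Its characteristic function is negligible for $|t|\ge n^{1-\delta}$. By Lemma \ref{low} and the smoothing inequality, $D_z+X$ and $\widetilde D+X$ have distribution functions $G_z+O(n^{-3/2})$ and $\widetilde G+O(n^{-3/2})$. W.o.p., $\widetilde D+X$ has the sign of $D_z+X/\{1-\e S(f_0)\}$, which is within $n^{-6/5}$ of $D_z+X$. Hence $\widetilde G(0)=G_z(0)+O(n^{-6/5})$.
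\end{proof}

\subsection*{A.5 Proofs of the main results}
\begin{proof}[Proof of Theorems \ref{t1} and \ref{t2}]
If $\psi$ has infinite rank, use Lemma \ref{high}(a) and \eqref{smooth}. Otherwise use Lemma \ref{fin}. In either case Lemma \ref{red}(a) gives
\[
P(W\le z^2)=G_z(0)-G_{-z}(0)+o(n^{-1}).
\]
Since $z\phi(z)=xp_1(x)$, equation \eqref{coef} proves \eqref{main} and Theorem \ref{t2}(i).

Under (R) or (L), Lemma \ref{high} allows $\Lambda=n^{r/2}$ in \eqref{smooth}. The remainder is then $O(\e^r)$, with $r$ as large as we wish. By Lemma \ref{low}, the coefficient of $\e^l$ in $G_z(0)$, for $l\ge1$, is $\phi(z)$ times a polynomial in $z$ with the parity of $l+1$. The odd powers of $\e$ thus cancel in $G_z(0)-G_{-z}(0)$. For every $k$ we obtain
\begin{equation}\label{all}
P(W\le x)=P(\chi_1^2\le x)+2xp_1(x)\sum_{l=1}^kn^{-l}d_l(x)+O(n^{-k-1}\log^Cn).
\end{equation}
The logarithm is absent when the nonrandom levels are bounded. Each $d_l$ is a polynomial in $x$ and the $\vartheta_\Gamma$ of weight at most $2l$, and its form does not depend on $h$ or the $F_s$. The case $k=1$ completes Theorem \ref{t1} and proves Theorem \ref{t2}(ii) for $k=1$.

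We remove the later terms one at a time, as in the inversion of Edgeworth expansions by Hall (1983). Suppose that $q_2,\dots,q_{k-1}$ have been chosen so that $d_1=\dots=d_{k-1}=0$. Set $q_k=-d_k$. This has the weight required in \eqref{lev}, so \eqref{all} holds for the new level too. By Lemma \ref{red}(b), adding $n^{1-k}\hat q_k(\tau^2)$ to $a$ changes $D_z$ by
\[
-n^{-k}zq_k(z^2)+O_\prec(\e^{2k+1}).
\]
For $r>2k$ the distribution function of $D_z$ is $G_z+O(\e^r)$, and $G_z'(y)=\phi(z)+o(1)$ when $y=o(1)$. So $P(W\le x)$ changes by $2xp_1(x)n^{-k}q_k(x)+o(n^{-k})$. For the new level, therefore, $d_1=\dots=d_k=0$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
By the uniformity in \eqref{main}, the error is $2xp_1(x)\{a+c/2-b(x)\}/n+o(n^{-1})$. The leading term can vanish for all $x$ exactly when $b_1=b_2=0$, which is the stated condition. If $\sum_sm_s\le2$, then $\alpha_4=0$. Also $\nu\ge(\sum_s\pi_s\sigma_s^2)^2=1$, with equality exactly when the $\sigma_s^2$ agree. Finally, $\alpha_3\ge0$ vanishes exactly when $\Psi g=0$, and then $\alpha_1=0$.
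\end{proof}

\end{document}
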